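# The Polynomial-Time Limit of Semi-supervised K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $g$ random members of each optimal cluster are labeled, the usual practice is to seed $k$-means at the centroids of the labeled points. These seeds ignore the unlabeled data and have expected approximation ratio at most $1+1/g$. We show that this ratio is optimal, including its constant: under the bipartite planted clique conjecture, no polynomial-time algorithm attains $1+(1-\varepsilon)/g$ for any fixed $\varepsilon>0$. The barrier disappears once the exponent of the running time may grow with $g$. For every $g\ge1$, we attain $1+\kappa/g$ on $n$ points in time $n^{O(g)}$, where $\kappa<1$ is an absolute constant. If the cluster sizes are approximately known, $\kappa$ can be taken arbitrarily close to $2/3$.

## 1. Introduction

The $k$-means problem asks, for a finite dataset $\mathcal X\subset\mathbb R^d$, for a list $C$ of $k$ centers minimizing
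$$\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2 .$$
Lloyd's algorithm [1] finds a local optimum, and the seeding of Arthur and Vassilvitskii [2] gives it an $O(\log k)$ guarantee. Constant ratios are attainable in polynomial time (see [3] for recent progress), but Awasthi et al. [4] show that ratios close to one are NP-hard.

Labels change the picture. Basu et al. [5] start Lloyd's algorithm at the centroids of the labeled points. Yoder and Priebe [6] combine this with `k-means++` and analyze the case where the labeled points are random members of optimal clusters. When every cluster has $g$ labeled members, their Lemma 4.1 gives expected ratio at most $1+1/g$. That lemma is a finite-population form of an observation of Inaba et al. [7], and to our knowledge it remains the best guarantee in this model.

This guarantee is already met by Algorithm 1, which never looks at an unlabeled point. It therefore leaves open the basic question of the semi-supervised setting: can an efficient algorithm use the unlabeled data to do better? We give two answers.

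* **In polynomial time, no.** Under the bipartite planted clique conjecture, the coefficient of $1/g$ cannot be reduced by any constant (Theorem 4.8).
* **In time $n^{O(g)}$, yes.** A constant fraction of the excess cost can always be removed, and nearly a third of it when the cluster sizes are known (Theorem 4.13).

The closest work on approximation uses other forms of supervision. Ashtiani et al. [8] introduce same-cluster queries. Ailon et al. [9] obtain ratio $1+\varepsilon$ from $O(k^9/\varepsilon^4)$ such queries, and show that $k/\mathrm{polylog}\,k$ are needed under the Exponential Time Hypothesis. Ergun et al. [10] prove a lower bound of a similar kind for noisy predictors. These bounds do not identify a leading constant.

On the statistical side, Lelarge and Miolane [11] compute the value of unlabeled data for two Gaussian classes, and Azar and Nadler [12] study computational gaps for a sparse version. Carpentier and Verzelen [13] prove low-degree lower bounds for unsupervised mixtures with more groups than dimensions, the regime from which our hard instances come.

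Section 2 fixes notation and states the hardness assumption. Section 3 describes the supervision and our algorithm. Section 4 proves both theorems, and Section 5 lists what remains open.

> **Algorithm 1: Seeding from the labels [5, 6]**
> **Input:** $g$ labeled points from each of $k$ classes.
> 1. Let $a_j$ be the centroid of the points labeled $j$.
> 2. **Return** $a_1,\dots,a_k$.

## 2. Preliminaries

Datasets may contain repeated points.

**Definition 2.1 (Potential function).** For a list of centers $C$, put $\phi(\mathcal X;C)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2$. Its minimum over lists of $k$ centers is $\phi_{OPT}$.

**Definition 2.2 (Optimal partition).** Let $\mathcal P=(\mathcal X_1,\dots,\mathcal X_k)$ partition $\mathcal X$. Class $j$ has size $n_j$, centroid $\mu_j$ and variance $\sigma_j^2=n_j^{-1}\sum_{x\in\mathcal X_j}\|x-\mu_j\|^2$. Put $\phi(\mathcal P)=\sum_jn_j\sigma_j^2$. We call $\mathcal P$ optimal if $\phi(\mathcal P)=\phi_{OPT}$.

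The bipartite planted clique conjecture, in the form of Brennan and Bresler [14, Conjecture 2.3], concerns random bipartite graphs whose two sides have polynomially related sizes. It says that a planted biclique cannot be detected efficiently if it is asymptotically smaller than the square root of each side. We need only one case.

**Conjecture 2.3 (Bipartite planted clique).** No randomized polynomial-time algorithm distinguishes the following $d^7\times d$ matrices with error tending to zero as $d\to\infty$.

* *Null:* the entries are independent fair bits.
* *Planted:* a null matrix in which a uniformly random $d^3\times\lfloor d^{1/3}\rfloor$ submatrix has been set to $1$.

We use three standard Gaussian estimates (see, e.g., [15]). For $z\sim N(0,I_d)$,
$$\Pr(\|z\|>\sqrt d+s)\le e^{-s^2/2},\qquad \Pr\big(\big|\|z\|^2-d\big|>s\sqrt d\big)\le2e^{-s^2/8}\quad(s\le\sqrt d).$$
A standard Gaussian $p\times d$ matrix has operator norm above $\sqrt p+\sqrt d+s$ with probability at most $e^{-s^2/2}$.

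## 3. Semi-supervised Rounding Algorithm

We use the supervision model of [6], with every class supervised:

1. a partition $\mathcal P$ into $k$ classes of at least $g$ points each is fixed;
2. independently for each class, $g$ *exemplars* are drawn one at a time, uniformly and without replacement;
3. the algorithm receives $\mathcal X$ and the labeled exemplars.

An algorithm has *ratio* $\rho$ if its output satisfies $\mathbb E\,\phi(\mathcal X;C)\le\rho\,\phi_{OPT}$ whenever $\mathcal P$ is optimal.

Write $v_j=\mu_j-a_j$ for the error of the $j$th seed. Two distinct exemplars of class $j$, centered at $\mu_j$, have expected inner product $-\sigma_j^2/(n_j-1)$. Hence, as in [6],
$$\mathbb E\|v_j\|^2=\Big(1-\frac{g-1}{n_j-1}\Big)\frac{\sigma_j^2}{g}\le\frac{\sigma_j^2}{g},\tag{1}$$
with $v_j=0$ if $n_j=1$. Serving class $j$ from $a_j$ costs $n_j(\sigma_j^2+\|v_j\|^2)$, so Algorithm 1 has ratio $1+1/g$.

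To improve on it, we give each seed a finite set $\mathcal V_j$ of candidate shifts and solve the following linear program, which has a parameter $\beta$:
$$\begin{aligned}\text{minimize }&\sum_{j}\sum_{u\in\mathcal V_j}\sum_{x\in\mathcal X}z_{jux}\Big[\|x-a_j\|^2-\beta\big(2\langle x-a_j,u\rangle-\|u\|^2\big)\Big]\\ \text{subject to }&\sum_up_{ju}=1\ \ \forall j,\qquad\sum_{j,u}z_{jux}=1\ \ \forall x,\qquad0\le z_{jux}\le p_{ju}.\end{aligned}\tag{2}$$
The constraints are those of the matroid median relaxation [16]. The objective credits only a $\beta$ fraction of the saving from a shift.

> **Algorithm 2: Correcting the seeds with the unlabeled data**
> **Input:** $\mathcal X$, seeds $a_j$, shifts $\mathcal V_j$, and $\beta$.
> 1. Solve (2), and put $w_j(x)=\sum_uz_{jux}$.
> 2. Independently for each $j$, draw $u_j$ from the distribution $(p_{ju})_u$. Put $T_j(x)=z_{ju_jx}/p_{ju_j}$.
> 3. Draw independent $U_j$, uniform on $[0,1]$. Let $c_j$ be the centroid of $\mathcal X$ under the weights $U_jT_j(x)+(1-U_j)w_j(x)$, or $a_j$ if these all vanish.
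> 4. **Return** $c_1,\dots,c_k$.

Let $\mathcal C_t$ be the set of means of $t$-tuples of data points, with repetition allowed. We use three settings.

**Setting A (sizes known).** We are given $\hat n_j$ with $\hat n_j\le n_j\le(1+\eta)\hat n_j$. Take $t=\lceil g/\eta\rceil$, $\mathcal V_j=\mathcal C_t-a_j$ and $\beta=1/(3+3\eta)$. Add to (2) the constraints
$$\hat n_jp_{ju}\le\sum_xz_{jux}\le(1+\eta)\hat n_jp_{ju}.$$

**Setting B (sizes unknown, $g\ge3$).** Take $t=40000g$ and $\beta=1/4$. Let $Y_1$ and $Y_2$ be the sums of the first and second blocks of $\lfloor g/3\rfloor$ exemplars of class $j$, and put
$$r_j=\|Y_1-Y_2\|/(25g).$$
For each $c\in\mathcal C_t$, the set $\mathcal V_j$ contains the vector of length $r_j$ in the direction of $c-a_j$. Any direction will do if $c=a_j$.

**Setting C (sizes unknown, $g\le2$).** Assume $k\ge2$, since $k=1$ is trivial. Take $t=40000g$, $\mathcal V_j=\mathcal C_t-a_j$, and
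$$\zeta=1/60,\qquad\gamma=\zeta(1-\zeta),\qquad\beta=\gamma/(1+11\zeta^2).$$
Replace step 3 as follows. Mark each seed independently with probability $\zeta$. Move $a_j$ to $a_j+u_j$ if it is marked and its nearest other seed is not. Leave the remaining seeds in place.

## 4. Theoretical Results

### 4.1 The ratio $1+1/g$ is optimal in polynomial time

The main difficulty is that the exemplars must be honest random samples from an exactly optimal partition, although the reduction cannot know that partition. The proof has four steps.

1. Construct a random dataset whose optimal partition contains many Gaussian classes.
2. Show that an algorithm that beats Algorithm 1 must locate a constant fraction of them.
3. Show that a cloud of decoys centered at the *posterior mean* of one class is statistically invisible, even though the class itself is not.
4. Turn a planted biclique into that class, and the other rows of the matrix into decoys.

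Fix $\varepsilon\in(0,1/10]$, and put $\alpha=\varepsilon/10$ and $\delta=\alpha^2/10$. Asymptotic notation refers to $d\to\infty$ with $\varepsilon$ fixed. Set
$$m=d^3,\qquad M=d^7,\qquad K=d^{\lceil200/\delta^2\rceil},\qquad\ell=\sqrt{2\ln K},$$
$$R^2=(1+\alpha)(1-2\delta)\ell^2,\qquad\Lambda=(1+3\delta)^2\ell^2,\qquad\Delta=R^2-\Lambda,\qquad g=\Big\lfloor\frac d{\alpha R^2}\Big\rfloor .$$
Then $\delta\ell\ge20\sqrt{\ln d}$, $R^2\le1.01\ell^2$ and $g=\Theta(d/\log d)$. Also $\Delta\ge(\alpha-9\delta)\ell^2\ge\alpha(1-\alpha)\ell^2$, so for large $d$,
$$\Delta\ge(1-\varepsilon/4)\,d/g.\tag{3}$$

The *ideal instance* is built in three stages.

**Sampling.** Draw $\theta_1,\dots,\theta_K$ independently from $N(0,(R^2/d)I_d)$. Group $j$ consists of $m+g$ independent points from $N(\theta_j,I_d)$. The *background* consists of a Poisson$(K)$ number of independent points from $N(0,I_d)$.

**Pruning.** For each $j$, test $j$ deletes

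* each point of group $j$ with $\langle x-\theta_j,\theta_j\rangle<-\delta\ell R$;
* each point outside group $j$ with $\langle x,\theta_j\rangle>(1+2\delta)\ell R$.

Call the survivors *light points*, and let $L$ be their number. They form groups $X_1,\dots,X_K$ and a background $X_0$.

**Piles.** Place each light point at $(x,0)\in\mathbb R^{d+1}$. Above it, place a *pile* of $H=(Ld)^4$ copies of $(x,\sqrt{\pi_x})$, where $\pi_x=\max(\|x\|^2-\Lambda,0)$.

Put $k=K+L$. The partition $\mathcal P$ has the classes $X_1,\dots,X_K$ and one class for each pile. Each background point joins its own pile. Points and class names are presented in random order.

The piles allow a light point to be served at cost about $\pi_x$. We therefore define the *profit* of serving $x$ from $y\in\mathbb R^d$ as
$$h(x,y)=2\langle x,y\rangle-\|y\|^2-\Lambda .$$
This equals $\pi_x-\|x-y\|^2$ when $\pi_x>0$. If $h(x,y)\ge-1$, then $y\neq0$, and the AM–GM inequality gives
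$$\langle x,y/\|y\|\rangle\ge\sqrt{\Lambda-1}>(1+2\delta)\ell.\tag{4}$$

**Lemma 4.1.** *Take $p$ independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $1-e^{-d/2}$, no unit vector has inner product above $\sqrt{2\ln p}+2$ with $d$ of them.*

*Proof.* Otherwise the mean of some $d$ of the vectors has norm above $\sqrt{2\ln p}+2$. A fixed such mean is $d^{-1/2}$ times a standard Gaussian vector, so this has probability at most
$$\exp\big(-d(\sqrt{2\ln p}+1)^2/2\big)\le p^{-d}e^{-d/2}.$$
There are at most $p^d$ choices. ∎

**Lemma 4.2.** *With probability $1-o(1)$, the following hold for all $j\in\{1,\dots,K\}$, where $\mu_j$ is the centroid of $X_j$.*

1. *$m\le|X_j|\le m+g$ and $|X_0|\le2K$. Light points have squared norm $(1+o(1))d$ and pairwise squared distances at least $d$.*
2. *$\|\mu_j\|^2=R^2+o(1)$, and $\sum_{x\in X_j}\langle x-\mu_j,u\rangle^2\le2m$ for every unit vector $u$.*
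3. *$h(x,\mu_j)\ge0.9\Delta$ for $x\in X_j$, and $h(x,\mu_j)\le-\delta\ell^2$ for all other light points.*
4. *For every $y\in\mathbb R^d$ there is an index $j(y)\ge1$ such that only $O(d)$ light points outside $X_{j(y)}$ have $h(x,y)\ge-1$.*
5. *No point fails test 1, and no point of group 1 is deleted.*

*Proof.* The norm estimates, polarization and a union bound over polynomially many events give
$$\|\theta_j\|^2=R^2+o(1),\qquad\langle\theta_i,\theta_j\rangle=o(1)\quad(i\ne j).\tag{5}$$
They also give the norms and distances in item 1. Chebyshev's inequality bounds the size of the background.

Condition on means satisfying (5). A point fails its own test with probability at most $K^{-\delta^2+o(1)}$. It fails any other given test with probability at most $K^{-(1+2\delta)^2+o(1)}\le K^{-1-\delta}$. Thus points are deleted independently, each with probability at most $K^{-\delta^2/2}\le d^{-100}$.

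Some group loses more than $g$ points with probability at most $K(2md^{-100})^g=o(1)$. Item 5 fails with probability at most $2md^{-100}+3mK^{-\delta}=o(1)$. This proves items 1 and 5.

Call $x-\theta_j$ the *noise* of a point of group $j$. A background point is its own noise. With high probability, the noise vectors of every unpruned group have a sum of norm at most $1.1\sqrt{dm}$ and form a matrix of operator norm at most $\sqrt{2m}$. At most $g$ of them are deleted, so $\|\mu_j-\theta_j\|\le2/d$. Deleting points and recentering at the centroid can only decrease a sum of squared projections. This proves item 2.

It also follows that $h(x,\mu_j)=h(x,\theta_j)+o(1)$ for every light point. For $x\in X_j$, test $j$ gives
$$h(x,\theta_j)\ge\Delta-2\delta\ell R-o(1).$$
For the other light points it gives
$$h(x,\theta_j)\le2(1+2\delta)\ell R-R^2-\Lambda+o(1)\le(1+2\delta)^2\ell^2-\Lambda+o(1).$$
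These bounds imply item 3.

For item 4, apply Lemma 4.1 to the pool of all noise vectors, and to each group separately. The resulting thresholds are at most $(1+\delta)\ell$ and $\delta\ell$, respectively. We may assume $y\ne0$. Put $u=y/\|y\|$, and let $j(y)$ maximize $\langle\theta_j,u\rangle$.

By (5), a sum of a constant number $s$ of distinct means has squared norm $sR^2+o(1)$. Hence fewer than $\lceil2/\delta^2\rceil$ means have $\langle\theta_i,u\rangle>\delta\ell$, and at most one has $\langle\theta_i,u\rangle\ge\ell$. Now count the points outside $X_{j(y)}$ that satisfy (4).

* Those in the background, or in groups with $\langle\theta_i,u\rangle\le\delta\ell$, have noise projection above $(1+\delta)\ell$. There are fewer than $d$ of these in total.
* Those in the $O(1)$ remaining groups have noise projection above $2\delta\ell$. There are fewer than $d$ per group. ∎

In the next two lemmas, assume the conclusions of Lemma 4.2. A *plan* consists of $K$ pairs $(y_i,S_i)$, where the $S_i$ are disjoint sets of light points and $h(x,y_i)\ge-1$ for $x\in S_i$. Its profit is $\sum_i\sum_{x\in S_i}h(x,y_i)$. The plan $(\mu_j,X_j)_{j\le K}$ has profit
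$$P^*=\sum_{j=1}^K|X_j|\big(\|\mu_j\|^2-\Lambda\big)=(1+o(1))Km\Delta .$$

**Lemma 4.3.** *Every pair $(y,S)$ in a plan satisfies*
$$\sum_{x\in S}h(x,y)\le\Delta\,|S\cap X_{j(y)}|+o(m\Delta).\tag{6}$$
*A plan whose sets are not $X_1,\dots,X_K$ in some order has profit at most $P^*-1$.*

*Proof.* The bound (6) is trivial for empty $S$. Otherwise put $j=j(y)$, $u=y/\|y\|$ and $V=S\cap X_j$. We have $h(x,y)\le\langle x,u\rangle^2-\Lambda$, and item 2 gives
$$\sum_{x\in V}\langle x,u\rangle^2\le\big(\sqrt{|V|}\,\|\mu_j\|+\sqrt{2m}\big)^2=|V|R^2+O(m\ell).$$
By items 1 and 4, the rest of $S$ contributes $O(d^2)$. Since $\Delta=\Theta(\ell^2)$, this proves (6).

For the second claim, define the net profits
$$\nu_i=\sum_{x\in S_i}h(x,y_i)-\frac\Delta2|S_i\cap X_{j(y_i)}|,\qquad\nu_j^*=\sum_{x\in X_j}\Big(h(x,\mu_j)-\frac\Delta2\Big).$$
Note that $\nu_j^*=(1/2+o(1))m\Delta$. Because the $S_i$ are disjoint, the plan's profit is at most $P^*+\sum_i\nu_i-\sum_j\nu^*_j$.

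If $S_i$ contains at most half of $X_{j(y_i)}$, then (6) gives
$$\nu_i\le(1/4+o(1))m\Delta\le\min_j\nu_j^*-1.$$

Otherwise match $i$ to $j=j(y_i)$. No $j$ is matched twice. Put $W=X_j\setminus S_i$ and $F=S_i\setminus X_j$, so that $|F|=O(d)$. The best center for $S_i$ is its centroid. Replacing $\mu_j$ by $y_i$ therefore increases the profit of $S_i$ by at most
$$\frac1{|S_i|}\Big\|\sum_{x\in F}(x-\mu_j)-\sum_{x\in W}(x-\mu_j)\Big\|^2\le\frac2m\big(4d|F|^2+4m|W|\big)\le|F|+8|W|.$$
Here we used item 1 for $F$, and item 2 with Cauchy–Schwarz for $W$. Item 3 now gives
$$\nu_i\le\nu_j^*-(0.4\Delta-8)|W|-(\delta\ell^2-1)|F|\le\nu_j^*-|W|-|F|.$$
Extend the matching to a bijection and sum over $i$. ∎

Put $\Pi=\sum_x\pi_x=(1+o(1))Kmd$, where the sum is over light points.

**Lemma 4.4.** *The partition $\mathcal P$ is optimal, and $\phi_{OPT}\le\Pi-P^*$. Every list $C$ of $k$ centers with $\phi(\mathcal X;C)\le2\Pi$ yields a plan of profit at least $\Pi-\phi(\mathcal X;C)-o(1)$. The centers of this plan are projections to $\mathbb R^d$ of members of $C$.*

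*Proof.* Serving each $X_j$ from $\mu_j$ and each remaining class from its pile shows that $\phi(\mathcal P)\le\Pi-P^*$.

Given $C$, assign points to nearest centers, with equal points sent to the same center. The center serving a pile lies within $\sqrt{2\Pi/H}\le2(Ld)^{-3/2}$ of it. Different piles therefore use different centers, which leaves $K$ *free* centers.

A light point $x$ has squared distance $\pi_x+o(1/L)$ from the center of its own pile. Its squared distance from the center of any other pile is at least $(2-o(1))d$, which is larger. So $x$ is served either from its own pile or by a free center that is at least as close.

Let $y_i$ be the projection of the $i$th free center, and let $S_i$ be the light points it serves. Projection does not increase distances to light points. These pairs therefore form a plan, and $\phi(\mathcal X;C)\ge\Pi-\text{profit}-o(1)$.

If $C$ is optimal, the profit is at least $P^*-o(1)$. By Lemma 4.3, the sets $S_i$ are then the groups $X_j$. The partition induced by $C$ is thus $\mathcal P$, which proves that $\mathcal P$ is optimal. ∎

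Say that an algorithm *finds* group $j$ if the projection $y$ of one of its centers has $h(x,y)\ge-1$ for at least $2d$ points of $X_j$.

**Lemma 4.5.** *On the ideal instance, an algorithm with ratio $1+(1-\varepsilon)/g$ finds group 1 with probability at least $\varepsilon^2/8-o(1)$.*

*Proof.* Fix an instance satisfying Lemma 4.2. The guarantee applies because $\mathcal P$ is optimal. The excess $\phi(\mathcal X;C)-\phi_{OPT}$ is nonnegative, so by Markov's inequality it is at most $(1-\varepsilon/2)\phi_{OPT}/g$ with probability at least $\varepsilon/2$.

In that event, Lemma 4.4 and (3) give a plan with profit at least
$$P^*-(1-\varepsilon/2)\Pi/g-o(1)\ge(\varepsilon/4-o(1))Km\Delta .$$
By (6),
$$\sum_i|S_i\cap X_{j(y_i)}|\ge(\varepsilon/4-o(1))Km.$$
Terms smaller than $2d$ contribute $o(Km)$. The other terms count disjoint subsets of groups that are found. Hence at least $(\varepsilon/4-o(1))K$ groups are found. The groups are exchangeable, and the claim follows. ∎

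The next lemma hides the decoys, using a standard truncated second moment calculation.

**Lemma 4.6.** *Suppose $\|b\|^2\le(1-\delta)\ell^2$. Adding at most $M$ independent points from $N(b,I_d)$ to the unpruned background changes its law, as an unordered set, by $o(1)$ in total variation.*

*Proof.* Let $W(x)=\exp(\langle b,x\rangle-\|b\|^2/2)$ be the density of $N(b,I_d)$ relative to $N(0,I_d)$. By the Mecke formula for Poisson processes [17], adding one point to the background $\mathcal B$ gives a law with likelihood ratio $K^{-1}\sum_{x\in\mathcal B}W(x)$.

Split this sum at $W=K^{1-\delta/2}$. The lower part has variance at most $K^{-\delta/2}$. The mean of the upper part is the probability that $W>K^{1-\delta/2}$ under $N(b,I_d)$. Under that law, $\ln W$ is Gaussian with mean at most $(1-\delta)\ln K$ and variance at most $2\ln K$. The probability is therefore at most $K^{-\delta^2/16}$.

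The likelihood ratio is thus within $K^{-\delta/4}+2K^{-\delta^2/16}=O(d^{-12})$ of $1$ in $L^1$. Add the points one at a time. The triangle inequality bounds the total change by $O(Md^{-12})=o(1)$. ∎

Put $\tau^2=(d/R^2+g)^{-1}$. A *null array* consists of $M$ independent standard Gaussian vectors in $\mathbb R^d$. A *planted array* is a null array in which a random set of $m$ rows has been shifted by one common vector $\xi\sim N(0,\tau^2I_d)$. The following conversion uses the Gaussianization and cloning techniques of [18, 19].

**Lemma 4.7.** *A matrix from Conjecture 2.3 can be converted in polynomial time into $J=\lceil\ln d\rceil$ independent arrays, up to total variation error $o(1)$. The arrays are all null if the matrix is null, and all planted if it is planted.*

*Proof.* Let $\varphi$ be the standard normal density, and put $\omega=d^{-1/10}$. Replace each $1$ by a draw from $N(\omega,1)$. Replace each $0$ by a draw from the density proportional to $\max(2\varphi(y)-\varphi(y-\omega),0)$, using rejection sampling. The discarded negative part has mass $e^{-\Omega(d^{1/5})}$, so a fair bit becomes $N(0,1)$ up to that error.

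Draw independent $\xi_1,\dots,\xi_J\sim N(0,\tau^2I_d)$ and put
$$\lambda_i=\frac{\|\xi_i\|}{\omega\lfloor d^{1/3}\rfloor^{1/2}}.$$
Since $d\tau^2=O(\log d)$, the vector $\lambda\in\mathbb R^J$ has norm at most one with probability $1-o(1)$. Replace each entry $y$ by $y\lambda+(I-\lambda\lambda^T)^{1/2}z$, with a fresh $z\sim N(0,I_J)$.

This produces $J$ arrays with independent standard noise. In the $i$th array, the planted rows, if any, share a mean of length $\|\xi_i\|$. Finally, apply to each array an independent uniform orthogonal transformation of $\mathbb R^d$ and an independent permutation of the rows. ∎

**Theorem 4.8.** *Assume Conjecture 2.3, and let $\varepsilon>0$. No randomized algorithm running in time polynomial in the input size has ratio $1+(1-\varepsilon)/g$ for all sufficiently large $g$. This remains true if the class sizes are supplied to within a factor $1+1/g$.*

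*Proof.* We may take $\varepsilon\le1/10$. Suppose such an algorithm exists. Given an array $z_1,\dots,z_M$, run the following test.

1. Draw $\theta\sim N(0,(R^2/d)I_d)$ and independent $s_1,\dots,s_g\sim N(\theta,I_d)$. Discard $\theta$. Put $b=\tau^2\sum_is_i$ and $q_i=b+z_i$.
2. Generate groups $2,\dots,K$ and a background as in the ideal instance. Add all the points $s_i$ and $q_i$.
3. Apply tests $2,\dots,K$, and reject if some $s_i$ is deleted. Add the piles.
4. Use $s_1,\dots,s_g$ as the exemplars of class 1. Sample the exemplars of groups $2,\dots,K$ honestly. For each pile class, use $g$ random copies from the pile. If sizes are requested, report $m$ for groups and $H$ for piles.
5. Run the algorithm, with points and class names in random order. Accept if some projected center $y$ has $h(q_i,y)\ge-1$ for at least $d$ indices $i$.

The law of $\theta$ given $s_1,\dots,s_g$ is $N(b,\tau^2I_d)$, and $b\sim N(0,(R^2/d-\tau^2)I_d)$. Hence
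$$\mathbb E\|b\|^2=(1+o(1))\frac{R^2}{1+\alpha}=(1-2\delta+o(1))\ell^2 .$$
Thus $\|b\|^2\le(1-\delta)\ell^2$ except with probability $e^{-\Omega(d)}$.

*Null array.* By (4), acceptance requires $d$ of the vectors $z_i$ to have projection above $2\delta\ell>\sqrt{2\ln M}+2$ on one unit vector. By Lemma 4.1, the test accepts with probability $e^{-\Omega(d)}$, whatever the algorithm returns.

*Planted array.* Put $\theta_1=b+\xi$. This is a draw from the posterior, so $(\theta_1,s_1,\dots,s_g)$ has the same law as $(\theta,s_1,\dots,s_g)$. The $s_i$ and the $m$ shifted points $q_i$ together are therefore distributed exactly as the unpruned group 1. By exchangeability, the $s_i$ are a uniform sample from that group.

Conditionally on this group and on $b$, the other $q_i$ are independent draws from $N(b,I_d)$. Lemma 4.6 lets us regard them as part of the background.

Two differences from the ideal instance remain.

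* We omitted test 1 and chose the exemplars of group 1 before pruning. By item 5 of Lemma 4.2, this matters with probability $o(1)$.
* We never chose a background point as an exemplar of a pile class. This matters with probability at most $Lg/H=o(1)$.

So the algorithm's input, jointly with the identity of group 1, is within $o(1)$ of the ideal law. By Lemma 4.5, group 1 is found with probability at least $\varepsilon^2/8-o(1)$. At most $g\le d$ of its points are exemplars, so the test then accepts.

Run the test independently on the $J$ arrays of Lemma 4.7, and answer "planted" if any run accepts. All sizes are polynomial in $d$, and both error probabilities tend to zero. This contradicts Conjecture 2.3. ∎

We described the reduction with real numbers. The proof of Lemma 4.4 tolerates an error of $o(1/L)$ in the cost of each light point. It therefore applies unchanged after the coordinates are rounded to sufficiently fine inverse-polynomial precision.

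### 4.2 Beating $1+1/g$ in time $n^{O(g)}$

In Theorem 4.8, $g$ grows as a small power of the input size. We now show that some growth is necessary. We first compare the output of Algorithm 2 with the value of (2), and then evaluate (2) at the labeled partition.

The first lemma justifies the weights in step 3. It is akin to Border's feasibility inequalities [20] and to the contention resolution of Feige and Vondrák [21].

**Lemma 4.9.** *Let $(D_j,T_j,U_j)$, $j\le k$, be independent triples. Suppose that $D_j\ge0$, that $T_j\in[0,1]$, and that $U_j$ is uniform on $[0,1]$ and independent of $T_j$. If the means $w_j=\mathbb ET_j$ sum to one, then*
$$\mathbb E\min_jD_j\le\sum_j\mathbb E\big[\big(U_jT_j+(1-U_j)w_j\big)D_j\big].$$

*Proof.* Indices with $w_j=0$ can be dropped, and the case $w_j=1$ is trivial. Replacing $T_j$ by a Bernoulli variable with conditional mean $T_j$ changes neither side. The weight $\omega_j=U_jT_j+(1-U_j)w_j$ is then uniform on $[w_j,1]$ with probability $w_j$, and uniform on $[0,w_j]$ otherwise.

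Fix $s\ge0$ and put $q_j=\Pr(D_j\le s)$. Integrating the lowest $1-q_j$ quantiles of $\omega_j$ gives $\mathbb E[\omega_j\mathbf 1_{D_j>s}]\ge\Psi_j(q_j)$, where
$$\Psi_j(q)=\begin{cases}w_j-q+\dfrac{q^2}{2w_j}-\dfrac{q^2}2,&q\le w_j,\\[2ex]\dfrac{w_j(1-q)^2}{2(1-w_j)},&q\ge w_j.\end{cases}$$
It suffices to prove $\sum_j\Psi_j(q_j)\ge\prod_j(1-q_j)$ and integrate over $s$.

Put $e_j=\min(q_j,w_j)$. Cauchy–Schwarz gives $\sum_je_j^2/w_j\ge(\sum_je_j)^2$. With Bonferroni's inequality, this yields
$$\Sigma:=\sum_j\Psi_j(e_j)\ge1-\sum_je_j+\sum_{i<j}e_ie_j\ge\prod_j(1-e_j).$$

Put $t_j=(1-q_j)/(1-e_j)\le1$ and $\lambda_j=\Psi_j(e_j)/\Sigma$. Then $\Psi_j(q_j)=t_j^2\Psi_j(e_j)$. If $t_j<1$, then $e_j=w_j$. Since each $\Psi_i$ is decreasing, in that case
$$\Psi_j(e_j)=\frac12\sum_{i\ne j}w_iw_j\le\sum_{i\ne j}\frac{w_i(1-w_i)}2\le\sum_{i\ne j}\Psi_i(e_i),$$
so $\lambda_j\le1/2$. The weighted AM–GM inequality now gives
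$$\sum_j\Psi_j(q_j)\ge\Sigma\prod_jt_j^{2\lambda_j}\ge\Sigma\prod_jt_j\ge\prod_j(1-q_j).\qquad∎$$

**Lemma 4.10.** *In Settings A and B, conditionally on the exemplars, the expected potential of the output is at most the value of (2).*

*Proof.* Fix $j$, and put $N=\sum_xT_j(x)$ and $Z=\sum_xT_j(x)(x-a_j)$. Let $\bar N$ and $\bar Z$ be their means, and write $U=U_j$. The weights in step 3 have total $Q=UN+(1-U)\bar N$. Moving from $a_j$ to the weighted centroid lowers the weighted cost, in expectation, by
$$\Gamma_j=\mathbb E\frac{\|UZ+(1-U)\bar Z\|^2}{Q}.$$
Applying Lemma 4.9 to each $x$, with $D_j=\|x-c_j\|^2$, gives
$$\mathbb E\,\phi(\mathcal X;C)\le\sum_j\Big(\sum_xw_j(x)\|x-a_j\|^2-\Gamma_j\Big).$$
It remains to show that
$$\Gamma_j\ge\beta\,\mathbb E\big[2\langle Z,u_j\rangle-N\|u_j\|^2\big].\tag{7}$$
If $\bar N=0$, both sides are zero.

In Setting A, we have $Q\le(1+\eta)\hat n_j$ and $N\ge\hat n_j$. The numerator in $\Gamma_j$ has mean $\frac13\mathbb E\|Z\|^2+\frac23\|\bar Z\|^2$. Hence $\Gamma_j\ge\beta\,\mathbb E[\|Z\|^2/N]$, which implies (7).

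In Setting B, put $b=\bar Z/\bar N$ and $W=Z-Nb$. Then $\mathbb EW=0$, and the vector in the numerator is $Qb+UW$. By Cauchy–Schwarz conditionally on $U$,
$$\Gamma_j=\bar N\|b\|^2+\mathbb E\frac{U^2\|W\|^2}Q\ge\bar N\|b\|^2+\frac{(\mathbb E\|W\|)^2}{3\bar N}\ge\frac{(\mathbb E\|Z\|)^2}{4\bar N}.$$
The last step uses $\mathbb E\|Z\|\le\bar N\|b\|+\mathbb E\|W\|$ and $(x+y)^2\le4(x^2+y^2/3)$. The final expression is at least $\frac14(2r_j\mathbb E\|Z\|-r_j^2\bar N)$. Every shift has length $r_j$, so (7) follows. ∎

Setting B needs the observable radius $r_j$ to correlate with the unobservable error $\|v_j\|$. This holds with no assumption on the shape of the class.

**Lemma 4.11.** *In Setting B, $\mathbb Er_j\le\sigma_j/(25\sqrt g)$ and*
$$\mathbb E\Big[\|v_j\|^2-\tfrac14\big(2r_j\|v_j\|-r_j^2\big)\Big]\le0.9992\,\frac{\sigma_j^2}g .$$

*Proof.* Drop the index $j$, so that the class has size $n$ and variance $\sigma^2$. Center it at zero and assume $\sigma>0$. Put $g'=\lfloor g/3\rfloor\ge g/5$ and $f=(g-1)/(n-1)$. For exemplars $s_1,\dots,s_g$, let
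$$A=\frac{\|\sum_as_a\|}{\sigma\sqrt g},\qquad B=\frac{\|Y_1-Y_2\|}{\sigma\sqrt g}.$$
Let $A'$ and $B'$ be the same quantities for a sample drawn *with* replacement.

We first bound $\mathbb EA'B'$. Let $Y_1',Y_2',Y_3'$ be the sums of the first three blocks of size $g'$ in that sample. Put
$$e=\mathbb E\|Y_1'\|,\qquad I=\mathbb E\big[\|Y_1'+Y_2'+Y_3'\|\,\|Y_1'-Y_2'\|\big].$$
Jensen's inequality gives $g\sigma^2\,\mathbb EA'B'\ge I$. For every fixed $z$,
$$\mathbb E\|z+Y_3'\|\ge\max(\|z\|,\,e-\|z\|)\ge e/2.$$
Consequently $I\ge\frac e2\mathbb E\|Y_1'-Y_2'\|\ge e^2/2$, and also
$$I\ge\mathbb E\big[\|Y_1'+Y_2'\|\,\|Y_1'-Y_2'\|\big]\ge\mathbb E\big(\|Y_1'\|-\|Y_2'\|\big)^2=2(g'\sigma^2-e^2).$$
Eliminating $e$ gives $I\ge0.4g'\sigma^2$, so $\mathbb EA'B'\ge0.08$.

Next we couple the two samples. Draw independent uniform $i_1,\dots,i_g\in\{1,\dots,n\}$. Put $s'_a=s_b$, where $b$ is the first index with $i_b=i_a$. Then $s'$ is a sample with replacement.

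For coefficients $\epsilon_a\in\{0,\pm1\}$, we can write $\sum_a\epsilon_a(s_a-s_a')=\sum_ac_as_a$ with $\sum_ac_a=0$. Moreover, $\sum_ac_a^2$ is at most the number of ordered pairs $a\ne b$ with $i_a=i_b$, which has mean $g(g-1)/n$. For any fixed coefficients summing to zero,
$$\mathbb E\Big\|\sum_ac_as_a\Big\|^2=\frac{n\sigma^2}{n-1}\sum_ac_a^2 .$$
Hence $\mathbb E(A-A')^2\le f$ and $\mathbb E(B-B')^2\le f$. The same identity gives $\mathbb EB^2\le1$, because $n\ge3$. Also $\mathbb EB'^2\le1$, and $\mathbb EA^2=1-f$ by (1). Cauchy–Schwarz therefore yields
$$\mathbb EAB\ge0.08-2\sqrt f.$$

With $\lambda=1/25$, we have $r=\lambda B\sigma/\sqrt g$ and $\|v\|=A\sigma/\sqrt g$. This proves the first claim. It also bounds the second expectation by $\sigma^2/g$ times
$$1-f-0.04\lambda+\lambda\sqrt f+\lambda^2/4\le1-0.04\lambda+\lambda^2/2=0.9992.\qquad∎$$

**Lemma 4.12.** *In Setting C, conditionally on the exemplars, the expected potential of the output is at most $1+11\zeta^2$ times the value of (2).*

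*Proof.* Each seed moves with probability $\gamma$, and any two seeds both move with probability at most $\zeta^2$. Fix $x$, and write $w_j=w_j(x)$ and $d_j=\|x-a_j\|$. Put
$$S=\sum_jw_jd_j^2,\qquad S'=\sum_{j,u}z_{jux}\|x-a_j-u\|^2 .$$

Let seed $j$ *claim* $x$ with probability $T_j(x)$, independently of the other seeds and of the marks. Independently draw an index $J$ from $w$. If $J$ does not claim $x$, draw $J'$ from $w$ conditioned on $J'\ne J$. For $i\ne j$, the probability that $J=j$, that $j$ does not claim $x$, and that $J'=i$ is $w_jw_i$.

Serve $x$ by the first available option below.

1. *A moved seed that claims $x$.* This contributes at most $\gamma S'$ to the expected cost.
2. *Seed $J$, if it has not moved.* Given $J=j$, Bonferroni's inequality bounds the probability of this case by $1-\gamma(2-w_j)+\frac32\zeta^2$.
3. *Seed $J'$, if it has not moved.* Since $J$ has moved, this contributes at most $\gamma\sum_iw_i(1-w_i)d_i^2$.
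4. *The nearest other seed to $a_J$.* This seed is unmarked and lies within $2d_J+d_{J'}$ of $x$. The contribution is at most $\zeta^2\sum_{i,j}w_iw_j(2d_j+d_i)^2\le9\zeta^2S$.

The total is at most $(1+11\zeta^2)S-\gamma(S-S')$. This is $1+11\zeta^2$ times the contribution of $x$ to (2). ∎

**Theorem 4.13.** *Let $g\ge1$. Let $\mathcal P$ be any partition of $n$ points in $\mathbb R^d$, optimal or not, supervised as in Section 3.*

1. *There is an absolute constant $\kappa<1$ such that Algorithm 2, in Setting B or C, runs in time $n^{O(g)}\mathrm{poly}(d)$ and satisfies*
$$\mathbb E\,\phi(\mathcal X;C)\le\Big(1+\frac\kappa g\Big)\phi(\mathcal P).$$
2. *If the class sizes are known to within a factor $1+\eta$, where $0<\eta\le1$, then Algorithm 2 in Setting A runs in time $n^{O(g/\eta)}\mathrm{poly}(d)$ and satisfies*
$$\mathbb E\,\phi(\mathcal X;C)\le\Big(1+\frac{2/3+\eta}g\Big)\phi(\mathcal P).$$

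*Proof.* The running times follow from $|\mathcal C_t|\le n^t$.

The mean of $t$ independent draws from class $j$ has expected squared distance $\sigma_j^2/t$ from $\mu_j$. Some member of $\mathcal C_t$ therefore lies within $\sigma_j/\sqrt t$ of $\mu_j$. Let $u_j^*\in\mathcal V_j$ be the shift it defines. Choosing these shifts and assigning the points according to $\mathcal P$ is feasible for (2). Class $j$ then contributes $n_j$ times
$$\sigma_j^2+\|v_j\|^2-\beta\big(2\langle v_j,u_j^*\rangle-\|u_j^*\|^2\big).\tag{8}$$

In Settings A and C, the expression in parentheses equals $\|v_j\|^2-\|v_j-u_j^*\|^2\ge\|v_j\|^2-\sigma_j^2/t$. By (1), the mean of (8) is at most
$$\sigma_j^2\Big(1+\frac{1-\beta}g+\frac\beta t\Big).$$
In Setting A, we have $1-\beta\le(2+\eta)/3$ and $\beta/t\le\eta/(3g)$. Lemma 4.10 then proves part 2.

In Setting C, Lemma 4.12 bounds the coefficient of $1/g$ by
$$1-\gamma+11\zeta^2(g+1)+\gamma g/t<0.993 .$$

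In Setting B, the triangle inequality gives $\langle v_j,u_j^*\rangle\ge r_j(\|v_j\|-2\sigma_j/\sqrt t)$. By Lemma 4.11, the mean of (8) is at most
$$\sigma_j^2+0.9992\frac{\sigma_j^2}g+\frac{\sigma_j\,\mathbb Er_j}{\sqrt t}\le\sigma_j^2\Big(1+\frac{0.9994}g\Big).$$
Lemma 4.10 completes part 1, with $\kappa=0.9995$. ∎

We have not tried to optimize $\kappa$. Part 2 uses the exemplars only through (1), so the same argument removes nearly a third of the excess $\sum_jn_j\|v_j\|^2$ of *any* seeds, up to an additive $\phi(\mathcal P)/(3t)$. With one exemplar per class and known sizes, it lowers the ratio from $2$ to $5/3+\eta$.

## 5. Conclusions

Under the bipartite planted clique conjecture, $1+1/g$ is the polynomial-time threshold of semi-supervised $k$-means, up to $o(1/g)$. Averaging the labeled points is therefore optimal in the worst case. No polynomial number of Lloyd iterations, and no other efficient use of the unlabeled data, improves its leading constant. The lower bound also applies when only some classes have exemplars, since labels can be discarded.

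For each fixed $g$, by contrast, the unlabeled data provably help in polynomial time. Algorithm 2 establishes this separation but is not intended as a practical method, and we report no experiments.

Two questions remain. We have not determined the best coefficient of $1/g$ when $g$ is fixed, nor whether $2/3$ can be reached without knowing the class sizes. We also do not know whether Theorem 4.8 follows from the ordinary planted clique conjecture or from a worst-case assumption.
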